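# The Exact Price of Drift in Conformal Risk Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal risk control calibrates prediction sets so that a bounded monotone loss stays below a target $\alpha$ in expectation. Its non-exchangeable version handles drift by discounting old calibration points. This protection enlarges the sets even when no drift occurs, and we determine the smallest possible enlargement. Any rule that controls the risk under total variation drift of $\epsilon$ per step must, on i.i.d. data, exceed the oracle set size by $(2J-o(1))\sqrt{ab\epsilon}$ as $\epsilon\to0$. Here $a$ and $b$ measure the slope and curvature of size against risk, and $J$ is an explicit functional of the distribution of the loss. The bound holds at every regular distribution, even for rules that know that distribution. A single rule, valid in finite samples, attains it at all of them by giving each *level of the loss* its own sliding window. Weighting the observations cannot do as well in general. For the $\lambda$-insensitive absolute loss, we give an example in which every valid weighting pays $\Omega(1/\alpha)$ times the optimal price.

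## 1 Introduction

A deployed predictor is calibrated on the past and judged on the future. Conformal prediction (Vovk et al., 2005) and conformal risk control (Angelopoulos et al., 2024, CRC) connect the two through **exchangeability**. Barber et al. (2023) relaxed this assumption for coverage by weighting the calibration points. Farinhas et al. (2024) carried the idea over to bounded monotone losses, obtaining **non-exchangeable CRC** (non-X CRC), and proposed a maximum entropy heuristic for the weights.

It is not known how far these methods are from the best possible. There is also a reason to doubt that weights remain the right tool for general losses. Every function of a binary loss is affine, so for miscoverage, transforming an observed loss amounts to weighting it. A real-valued loss leaves more freedom, because its rare large values can be forgotten at a different speed from its typical ones.

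We show that this freedom matters and measure exactly what it is worth (Table 1). Our contributions are:

- Theorem 1 gives a **lower bound** on the set size of every rule that is valid under drift, with an explicit constant at each distribution.
- Theorems 2 and 3 introduce **layered CRC**, which is valid in finite samples and attains this constant without knowing the distribution.
- Theorem 4 shows that non-X CRC, at any level certified by its guarantee, misses the constant unless the loss takes only the values $0$, $\alpha$ and $1$. Theorem 5 gives an unbounded gap for every valid choice of weights and threshold.

We index observations by age: $Z_0=(X_0,Y_0)$ is the test point, and $Z_k$ was observed $k$ steps earlier. We use the drift model of Barber et al. (2023, §4.4) and Farinhas et al. (2024, §3.2).

> **Definition 1 (Validity under drift).** A *rule* computes $\hat\lambda\in[0,1]$ from $Z_1,\dots,Z_n$ and independent randomness. It is *$\epsilon$-valid* if $\mathbb E L(\hat\lambda;Z_0)\le\alpha$ whenever the $Z_k\sim Q_k$ are independent and $d_{\rm TV}(Q_k,Q_0)\le k\epsilon$ for all $k$.

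**Table 1:** Excess set size divided by $\sqrt\epsilon$, as $\epsilon\to0$. The standard deviation $\sigma$ of the loss always satisfies $2J\le\frac43\sigma$.

| Method | Any regular distribution | Example of §4.2 |
|---|---|---|
| Non-X CRC, any weights, certified level | $\ge\frac43\sigma\sqrt{ab}$ | $\ge\frac83\sqrt{1-2\alpha}$ |
| Any $\epsilon$-valid rule | $\ge 2J\sqrt{ab}$ | $\ge\frac92\alpha$ |
| **Layered CRC** | $=2J\sqrt{ab}$ | $\le\frac{13}2\alpha$ |

## 2 Background

We recall non-X CRC in §2.1 and define the cost of a rule in §2.2.

### 2.1 Non-exchangeable conformal risk control

Let $\mathcal C_\lambda(x)$, $\lambda\in[0,1]$, be prediction sets whose size $|\mathcal C_\lambda(x)|$ is bounded and nondecreasing in $\lambda$. The loss $L(\lambda;z)\in[0,1]$ is nonincreasing and right-continuous in $\lambda$, with $L(1;z)=0$. The target $\alpha\in(0,1)$ is fixed.

Given data-independent weights $w_k\in[0,1]$, put $N_w=\sum_kw_k$ and $\tilde w_k=w_k/(N_w+1)$. At a nominal level $\alpha'\ge0$, non-X CRC returns
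$$\hat\lambda=\inf\Big\{\lambda\in[0,1]:\ \sum_k\tilde w_kL(\lambda;Z_k)+\frac1{N_w+1}\le\alpha'\Big\},$$
with $\inf\emptyset=1$. Farinhas et al. (2024, Theorem 1) prove that
$$\mathbb E L(\hat\lambda;Z_0)\le\alpha'+\sum_k\tilde w_k\,d_{\rm TV}(\mathbf Z,\mathbf Z^k),\tag{1}$$
where $\mathbf Z^k$ is the data sequence $\mathbf Z$ with $Z_0$ and $Z_k$ interchanged. In the model of Definition 1, these distances can reach $\min(1,k\epsilon)$ for all $k$ at once. So (1) certifies $\epsilon$-validity only if
$$\alpha'+\sum_k\tilde w_k\min(1,k\epsilon)\le\alpha.\tag{2}$$

### 2.2 Excess set size

For a distribution $P$, write $R(\lambda)=\mathbb E_PL(\lambda;Z)$ and $S(\lambda)=\mathbb E_P|\mathcal C_\lambda(X)|$.

> **Definition 2 (Regular distribution).** $P$ is *regular* if the following hold.
> 1. The equation $R(\lambda)=\alpha$ has a unique solution $\lambda^*$, it lies in $(0,1)$, and $R$ is Lipschitz near it.
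> 2. The loss $V=L(\lambda^*;Z)$ has variance $\sigma^2>0$.
> 3. For some $a,b>0$, the function $G(\lambda)=S(\lambda)-S(\lambda^*)+a(R(\lambda)-\alpha)$ equals $(b+o(1))(R(\lambda)-\alpha)^2$ as $\lambda\to\lambda^*$, and has positive infimum outside each neighborhood of $\lambda^*$.

The last condition holds when size is a decreasing convex function of risk with positive second derivative at $\alpha$. We assume no smoothness of the individual losses.

The **excess size** of a rule is $\mathcal E=\mathbb E S(\hat\lambda)-S(\lambda^*)$, computed on i.i.d. data from $P$. With $D=R(\hat\lambda)-\alpha$,
$$\mathcal E=-a\,\mathbb E D+\mathbb E G(\hat\lambda).\tag{3}$$
Both terms are nonnegative for an $\epsilon$-valid rule. The first charges for unused risk and the second for variability.

## 3 The price of drift

The optimal excess size is governed by
$$\tau(v)=\sqrt{\min\{\mathbb E(V-v)_+,\ \mathbb E(v-V)_+\}},\qquad J=\int_0^1\tau(v)\,dv.\tag{4}$$
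Our main result is that for every regular $P$, with $n\ge2\lceil1/\epsilon\rceil$,
$$\boxed{\ \inf_{\epsilon\text{-valid rules}}\mathcal E=(2J+o(1))\sqrt{ab\epsilon}\qquad(\epsilon\to0).\ }$$

The optimal rule starts from the identity $\mathbb E L=\int_0^1\mathbb P(L>v)\,dv$ and estimates each probability from the latest $T(v)$ observations. For a measurable $T:[0,1]\to\{1,\dots,M\}$ with $M<n$, define
$$\psi_k(x)=\int_0^x\frac{\mathbf 1\{k\le T(v)\}}{T(v)}\,dv,\qquad m=\int_0^1\frac{dv}{T(v)}.$$
Each $\psi_k$ is nondecreasing, $0\le\psi_k\le m$, and $\sum_{k=1}^M\psi_k(x)=x$. Weighting would correspond to linear $\psi_k$.

The usual conformal correction is of order $m$, as large as the quantity we want to optimize. We replace it with an estimate of the actual overfitting, which requires a little randomization. Extend $L$ by $1$ for $\lambda<0$ and by $0$ for $\lambda>1$, and set
$$\tilde L(\lambda;z)=\int_0^1L(\lambda+\epsilon u;z)\,du,\qquad f_k=\psi_k(\tilde L(\cdot;Z_k)),\qquad f_k^\dagger=\psi_k(\tilde L(\cdot;Z_{M+1})).$$
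Let $\hat R=\sum_{k=1}^Mf_k$, and let $\nu_k$ be the nonnegative measure $-df_k$ on $\mathbb R$. Fix a threshold $t$ and a bandwidth $\eta$, and let $\varphi(x)=\eta^{-1}(1-|x|/\eta)_+$. Draw $U$ with density $\varphi$ and $U'$ uniform on $[0,1]$, independently. **Layered CRC** computes
$$\beta=\sum_{k=1}^M\int\varphi(\hat R-t)\,(f_k-f_k^\dagger)\,d\nu_k,\qquad \tilde\lambda=\inf\{\lambda\in\mathbb R:\hat R(\lambda)\le t-\beta+U\},\tag{5}$$
and returns the point $\hat\lambda$ of $[0,1]$ nearest to $\tilde\lambda+\epsilon U'$.

### 3.1 Formal guarantees

One family of clipped functions describes both the hardest drift and the best windows. Its properties are proved in App. A.

> **Lemma 1.** For $s>0$, let $h_s(v)=\int_\alpha^v\mathbf 1\{\tau(u)>s\}\,\tau(u)^{-1}du$. Then $|h_s|\le1/s$, and $h_s=0$ for $s\ge1$. Moreover:
>
> (i) $\mathbb E h_s(V)=0$ and $\mathbb E|h_s(V)-h_{s'}(V)|\le4|s-s'|$;
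>
> (ii) $\mathbb E h_s(V)^2=4\int_0^1(1-s/\tau(v))_+\,dv$, so that $\int_0^\infty\mathbb E h_s(V)^2\,ds=2J$;
>
> (iii) $\mathbb E[h_s(V)V]\to3J$ as $s\downarrow0$.

For the lower bound, we tilt $P$ by a multiple of $h_s(V)$, with $s$ decreasing as the test point approaches. The drift begins by moving mass evenly across the mean of the loss. It concentrates on the extreme values only at the end, when few observations remain to reveal it. App. B has the proof.

> **Theorem 1 (Lower bound).** Let $P$ be regular. For each $\epsilon$, take any $n$ and any $\epsilon$-valid rule, both of which may depend on $P$. Then
> $$\liminf_{\epsilon\to0}\ \mathcal E/\sqrt{ab\epsilon}\ \ge\ 2J.$$
> This remains true if validity is required only when $d_{\rm TV}(Q_k,Q_{k+1})\le\epsilon$ for all $k$.

The next result, proved in App. C, needs no regularity. Its bound is two-sided, so it also limits the unused risk.

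> **Theorem 2 (Layered conformal risk control).** Suppose that $2m\le\eta$ and $2\eta\le t\le1-2\eta$. For any independent $Z_k\sim Q_k$,
> $$\big|\mathbb E\tilde L(\tilde\lambda;Z_0)-t\big|\le\sum_{k=1}^M\psi_k(1)\,d_{\rm TV}(Q_k,Q_0)+m\max_{1\le k\le M}d_{\rm TV}(Q_k,Q_{M+1})+\frac{13m^2}\eta.\tag{6}$$
> In particular, under these conditions layered CRC is $\epsilon$-valid when
> $$t=\alpha-\frac\epsilon2\int_0^1(T(v)+1)\,dv-(2M+1)m\epsilon-\frac{13m^2}\eta.\tag{7}$$

### 3.2 How to choose windows

Consider windows $T\approx N\tau$, which are longest at $v=\alpha$ and shrink towards the extremes of the loss. The margin in (7) is then about $\epsilon NJ/2$, and Lemma 1(ii) gives $\hat R(\lambda^*)$ a variance of about $2J/N$. By (3), this suggests an excess size of $a\epsilon NJ/2+2bJ/N$. That expression equals the lower bound at
$$N=2\sqrt{b/(a\epsilon)}.\tag{8}$$

We can learn $\tau$ and $b/a$ from old data without affecting validity. Put $n_0=\lceil1/\epsilon\rceil$, $\gamma=\epsilon^{1/20}$ and $\eta=\epsilon^{1/3}$, and call $Z_{n_0+1},\dots,Z_{2n_0}$ the *pilot*. Let $\bar R$ and $\bar S$ be its average loss and size. For $j\in\{-1,0,1\}$, set
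$$\bar\lambda_j=\inf\{\lambda\in[0,1]:\bar R(\lambda)\le\alpha+j\gamma\},\qquad\bar S_j=\bar S(\bar\lambda_j).$$
Compute $\bar\tau$ by (4) from the empirical distribution of the pilot losses at $\bar\lambda_0$, and take
$$\bar\kappa=\frac{\bar S_{-1}-2\bar S_0+\bar S_1}{\gamma(\bar S_{-1}-\bar S_1)},\qquad\bar N=2\sqrt{\bar\kappa/\epsilon},\qquad T=\lceil\bar N(\bar\tau+\gamma)\rceil,\qquad M=\max T.$$
Run layered CRC with the threshold (7). Return $\hat\lambda=1$ instead if $\bar\kappa$ is undefined or nonpositive, if $M\ge n_0$, or if the conditions of Theorem 2 fail.

> **Theorem 3 (Matching upper bound).** This rule is $\epsilon$-valid for every $\epsilon>0$. At every regular $P$, it satisfies $\mathcal E/\sqrt{ab\epsilon}\to2J$ as $\epsilon\to0$.

The proof is in App. D.

## 4 Comparison with weighting

We first compare non-X CRC with the optimum for a general loss. We then examine the regression loss used by Farinhas et al. (2024, §4.2).

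### 4.1 General losses

> **Theorem 4.** Let $P$ be regular. Non-X CRC with any data-independent weights and levels satisfying (2) has
> $$\liminf_{\epsilon\to0}\ \mathcal E/\sqrt{ab\epsilon}\ \ge\ \tfrac43\sigma.$$
> If the support of $V$ has diameter $\ell$, then $2J\le\frac43\sigma\sqrt\ell$. Furthermore, $2J=\frac43\sigma$ if and only if $V\in\{0,\alpha,1\}$ almost surely.

See App. E for the proof. The two constants agree for miscoverage, so this gap does not arise in conformal prediction. It is strict for a false negative rate or an $F_1$ loss as soon as $V$ takes fractional values other than $\alpha$ with positive probability.

### 4.2 The $\lambda$-insensitive absolute loss

One might hope to close the gap with a sharper analysis than (1). To rule this out, define a **weighted rule** to be any rule
$$\hat\lambda=\inf\Big\{\lambda\in[0,1]:\sum_k\omega_kL(\lambda;Z_k)\le t\Big\},$$
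where the probability vector $\omega$ and the real number $t$ are deterministic. They may depend on $P$ and $\epsilon$. This class includes non-X CRC with $N_w>0$ at every nominal level.

Let $e$ be the absolute residual of a regression model, allowed to have any distribution on $[0,1]$. Intervals have width $2\lambda$, and the loss is $(e-\lambda)_+$.

> **Theorem 5.** Let $\alpha\le1/8$, and let $e$ be uniform on $[0,8\alpha]$ under $P$. The rule of §3.2 satisfies
> $$\tfrac92\alpha\le\lim_{\epsilon\to0}\mathcal E/\sqrt\epsilon\le\tfrac{13}2\alpha.$$
> Every family of $\epsilon$-valid weighted rules satisfies $\liminf_{\epsilon\to0}\mathcal E/\sqrt\epsilon\ge\frac83\sqrt{1-2\alpha}$.

The proof is in App. F. The limiting ratio exceeds $7$ at $\alpha=0.05$ and $40$ at $\alpha=0.01$. The constants in Theorem 4 account for a factor of order $\alpha^{-1/2}$. The rest arises because a fixed threshold must allow for the worst possible overfitting, which (5) estimates from the data.

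## 5 Related work

The closest works are Farinhas et al. (2024) and Barber et al. (2023), which bound the risk of weighted calibration. Bai & Ramdas (2026) improve CRC pointwise under exchangeability by spending its unused risk. Liang et al. (2026) obtain minimax rates, up to logarithms, for training-conditional coverage under unknown drift. Rates under total variation drift are also known for classification (Barve & Long, 1997) and density estimation (Mazzetto & Upfal, 2023). Their lower bounds, like ours, use a change that builds up just before the test point. These results do not give the optimal set size under drift, or a sharp constant at each distribution.

Keehan et al. (2025) optimize weights for a concentration bound under Wasserstein drift and recommend triangular ones. Chaudhuri et al. (2025) estimate bounded means with weights that decrease linearly in each sample's corruption rate. Jain & Shenoy (2022) learn instance-dependent decay rates for training. Theorem 5 shows that in our problem no fixed weighting is optimal, even up to a universal constant.

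Several of our tools are classical. Clipping is the standard response to total variation neighborhoods in robust statistics (Huber, 1965; Rieder, 1994). The change of measure in App. B follows Chapman & Robbins (1951) and Brown & Low (1996). App. C starts from the replace-one identity of Bousquet & Elisseeff (2002); see Angelopoulos (2026) for stability arguments in CRC. The correction $\beta$ is in the spirit of a covariance penalty (Efron, 2004). To our knowledge, the profile $\tau$, the constant $J$ and the optimality of level-dependent windows are new.

## 6 Conclusions

We have found the smallest asymptotic excess size compatible with risk control under Lipschitz drift, together with one rule that attains it at every regular distribution. For real-valued losses, the improvement over weighting can be arbitrarily large.

The results assume independent observations, a given drift bound, and a threshold that does not depend on the test input. Validity holds in finite samples, while optimality is asymptotic and measured on stationary data. The exponents in §3.2 were chosen to simplify the proof, and we have not evaluated the rule at practical values of $\epsilon$.

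## A Proof of Lemma 1

The first two assertions follow from the definition and from $\tau\le1$. Write $\bar F(v)=\mathbb P(V>v)$. Since $\mathbb E V=\alpha$, on $[\alpha,1]$ we have $\tau(v)^2=\int_v^1\bar F$. On this interval, $\rho=(\tau-s)_+$ is Lipschitz, $\rho(1)=0$, and $\bar Fh_s'=-2\rho'$ almost everywhere.

For Lipschitz $g$ with $g(\alpha)=0$, we have $\mathbb E[g(V);V>\alpha]=\int_\alpha^1g'\bar F$. Applying this and integrating by parts gives
$$\begin{aligned}
\mathbb E[h_s(V);V>\alpha]&=2(\tau(\alpha)-s)_+,\\
\mathbb E[h_s(V)^2;V>\alpha]&=-4\int_\alpha^1h_s\rho'=4\int_\alpha^1h_s'\rho=4\int_\alpha^1(1-s/\tau)_+,\\
\mathbb E[h_s(V)(V-\alpha);V>\alpha]&=\int_\alpha^1\big(h_s\bar F-2(v-\alpha)\rho'\big)=\int_\alpha^1\big(h_s'\tau^2+2\rho\big).
\end{aligned}$$
The last integral tends to $3\int_\alpha^1\tau$ as $s\downarrow0$. Replacing $V$ by $1-V$ gives the corresponding identities on $\{V<\alpha\}$, with integrals over $[0,\alpha]$ and a change of sign in the first line.

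Adding the two halves proves (ii), (iii) and $\mathbb E h_s(V)=0$. It also gives $\mathbb E|h_s(V)|=4(\tau(\alpha)-s)_+$. For fixed $v$, the value $h_s(v)$ keeps its sign and decreases in absolute value as $s$ grows. The rest of (i) follows. ∎

## B Proof of Theorem 1

All expectations are under i.i.d. sampling from $P$. We may restrict to a sequence $\epsilon\to0$ along which $\mathcal E=O(\sqrt\epsilon)$. By (3), $\mathbb E G(\hat\lambda)\to0$. Hence $\hat\lambda\to\lambda^*$ in probability and $D\to0$ in $L^2$.

**The drift.** Fix $\theta>0$, take $N$ from (8), and put $\delta=\epsilon N/2=\sqrt{b\epsilon/a}$. For $k\ge0$, define
$$dQ_k=(1+g_k)\,dP,\qquad g_k(z)=\delta\,h_{\theta+k/N}(L(\lambda^*;z)).$$
By Lemma 1, these are probability distributions once $\delta<\theta$, and $d_{\rm TV}(Q_k,Q_{k+1})\le2\delta/N=\epsilon$.

**Its likelihood ratio.** Let $\Pi=\prod_{k=1}^n(1+g_k(Z_k))$ and $\chi=\sum_{k=1}^n\mathbb E g_k^2$. Since $\mathbb E h_s(V)^2$ is nonincreasing in $s$, Lemma 1(ii) gives
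$$\chi\le2JN\delta^2=4Jb\delta/a.$$
At most $N=O(1/\delta)$ factors of $\Pi$ differ from one. For $j\le4$, each satisfies $\mathbb E(1+g_k)^j=1+\binom j2\mathbb E g_k^2+O(\delta^3)$. Thus $\mathbb E\Pi^j=1+\binom j2\chi+O(\delta^2)$, and binomial expansion yields
$$\mathbb E(\Pi-1)^2\le4Jb\delta/a+O(\delta^2),\qquad\mathbb E(\Pi-1)^4=O(\delta^2).\tag{9}$$

**Using validity.** The risk of $\lambda$ under $Q_0$ is $R(\lambda)+\delta H(\lambda)$, where $H(\lambda)=\mathbb E[h_\theta(V)L(\lambda;Z)]$. Because the loss is monotone,
$$|H(\lambda)-H(\lambda^*)|\le\theta^{-1}\mathbb E|L(\lambda;Z)-V|=\theta^{-1}|R(\lambda)-\alpha|.$$
Also $\mathbb E[\Pi|D|]\to0$ by Cauchy–Schwarz. Validity under $(Q_k)$ therefore implies
$$0\ge\mathbb E\big[\Pi\,(D+\delta H(\hat\lambda))\big]=\mathbb E D+\mathbb E[(\Pi-1)D]+\delta H(\lambda^*)+o(\delta).$$
Substituting in (3),
$$\mathcal E\ge a\delta H(\lambda^*)+\mathbb E\big[a(\Pi-1)D+G(\hat\lambda)\big]-o(\delta).\tag{10}$$

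Fix $0<b'<b$. There is a neighborhood of $\lambda^*$ on which $G\ge b'(R-\alpha)^2$, and outside it $G\ge G_0$ for some $G_0>0$. When $\hat\lambda$ is inside, completing the square bounds the bracket in (10) below by $-a^2(\Pi-1)^2/(4b')$. When $\hat\lambda$ is outside, the bracket is at least
$$G_0-a|\Pi-1|\ge-a^4(\Pi-1)^4/G_0^3.$$
By (9), we obtain
$$\mathcal E\ge a\delta\big(H(\lambda^*)-Jb/b'-o(1)\big).$$
Now $a\delta=\sqrt{ab\epsilon}$. Take the lower limit, then let $b'\uparrow b$ and $\theta\downarrow0$. By Lemma 1(iii), the constant tends to $3J-J=2J$. ∎

## C Proof of Theorem 2

The function $\hat R$ is Lipschitz and decreases from $1$ to $0$. Hence $\nu=\sum_k\nu_k$ satisfies
$$\int g(\hat R)\,d\nu=\int_0^1g(r)\,dr\tag{11}$$
for every bounded measurable $g$. In particular, the numbers $p_k=\int\varphi(\hat R-t)\,d\nu_k$ sum to one, and $|\beta|\le m$. The threshold $t-\beta+U$ thus lies in $(0,1)$ and equals $\hat R(\tilde\lambda)$. With $\Phi(x)=\mathbb P(U\ge x)$, the conditional probability of $\{\tilde\lambda\le\lambda\}$ given the data is $\Phi(\hat R(\lambda)-t+\beta)$.

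**Replacing the test point.** Let $Z_k^\circ$ be an independent copy of $Z_k$, and let $f_k^\circ=\psi_k(\tilde L(\cdot;Z_k^\circ))$. Both $Z_0$ and $Z_k^\circ$ are independent of $\tilde\lambda$. Since $\sum_k\psi_k(x)=x$ and $0\le\psi_k\le\psi_k(1)$,
$$\Big|\mathbb E\tilde L(\tilde\lambda;Z_0)-\sum_k\mathbb E f_k^\circ(\tilde\lambda)\Big|\le\sum_k\psi_k(1)\,d_{\rm TV}(Q_k,Q_0).\tag{12}$$
A superscript $(k)$ will mean that $Z_k$ has been replaced by $Z_k^\circ$. Interchanging these two variables and using $f_k(\lambda)=\nu_k([\lambda,\infty))$, we get
$$\mathbb E f_k^\circ(\tilde\lambda)=\mathbb E f_k(\tilde\lambda^{(k)})=\mathbb E\int\Phi(\hat R-t+\zeta_k)\,d\nu_k,\qquad\zeta_k=f_k^\circ-f_k+\beta^{(k)}.$$

**Expanding.** We have $|\zeta_k|\le2m\le\eta$, and $\varphi=-\Phi'$ is $\eta^{-2}$-Lipschitz. Therefore
$$|\Phi(x+\zeta_k)-\Phi(x)+\varphi(x)\zeta_k|\le2m^2\eta^{-2}\,\mathbf 1\{|x|\le2\eta\}.$$
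Take $x=\hat R-t$, integrate against $\nu_k$, and sum over $k$. By (11), the remainders total at most $8m^2/\eta$, and the leading terms total $\int_0^1\Phi(r-t)\,dr=t$. By the definition of $\beta$, the linear terms total
$$\sum_k\int\varphi(\hat R-t)(f_k^\dagger-f_k^\circ)\,d\nu_k+\sum_kp_k(\beta-\beta^{(k)}).$$
Given $Z_1,\dots,Z_M$, the first sum has mean at most $m\max_kd_{\rm TV}(Q_k,Q_{M+1})$ in absolute value.

**Stability of $\beta$.** Consider the effect on (5) of replacing $Z_k$. In the terms other than the $k$th, only the factor $\varphi(\hat R-t)$ changes. It changes by at most $m/\eta^2$, and only where $|\hat R-t|\le3\eta/2$, a set of $\nu$-measure at most $3\eta$. Together these terms change by at most $3m^2/\eta$. The $k$th term is at most $m^2/\eta$ in absolute value, both before and after the replacement. So $|\beta-\beta^{(k)}|\le5m^2/\eta$. Combining these bounds with (12) proves (6).

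**Validity.** Projection onto $[0,1]$ does not increase the extended loss, so $\mathbb E L(\hat\lambda;Z_0)\le\mathbb E\tilde L(\tilde\lambda;Z_0)$. In the model of Definition 1, $d_{\rm TV}(Q_k,Q_{M+1})\le(2M+1)\epsilon$ for $k\le M$. Finally, $\sum_kk\psi_k(1)=\frac12\int_0^1(T+1)$. Thus (6) and (7) bound the risk by $\alpha$. ∎

## D Proof of Theorem 3

We use a standard maximal inequality.

> **Lemma 2.** Let $f_k$ be independent random functions on an interval, all nonincreasing or all nondecreasing, with $\sup|f_k|\le F_k$. For $p\in\{2,4\}$ and a universal constant $C$,
> $$\mathbb E\sup_\lambda\Big|\sum_k\big(f_k(\lambda)-\mathbb E f_k(\lambda)\big)\Big|^p\le C\,\mathbb E\Big(\sum_kF_k^2\Big)^{p/2}.$$

*Proof.* Symmetrize and condition on the functions. The chaining bound for Rademacher sums (Pollard, 1990, §§2–3) bounds the conditional $L^p$ norm of the supremum by a constant times $\|F\|\big(1+\int_0^1\sqrt{\log\mathcal N(u)}\,du\big)$. Here $\mathcal N(u)$ is the Euclidean covering number of the vectors $f(\lambda)=(f_k(\lambda))_k$ at radius $u\|F\|$. By monotonicity, $\|f(\lambda)-f(\lambda')\|^2\le|\Psi(\lambda)-\Psi(\lambda')|$ for $\Psi=2\sum_kF_kf_k$. The range of $\Psi$ has length at most $4\|F\|^2$, so $\mathcal N(u)\le\lceil4/u^2\rceil$ and the integral is bounded. ∎

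Validity follows from Theorem 2 conditionally on the pilot, because $M+1\le n_0$ and the fallback has zero loss. By Theorem 1, it remains to bound $\mathcal E$ from above. Write $V_k=L(\lambda^*;Z_k)$.

**The pilot.** Call the pilot *good* if its averages of $L(\lambda;Z)$, $|\mathcal C_\lambda(X)|$, $(V-v)_+$ and $(v-V)_+$ are within $\eta$ of their means, uniformly in $\lambda$ and $v$. By Lemma 2, this fails with probability $O(n_0^{-2}\eta^{-4})=O(\epsilon^{2/3})$. Sizes are bounded, so bad pilots contribute $o(\sqrt\epsilon)$. From now on we condition on a good pilot. All estimates are uniform over good pilots and hold for small $\epsilon$.

We have $R>\alpha+j\gamma-\eta$ to the left of $\bar\lambda_j$, and $R\le\alpha+j\gamma+\eta$ to its right. Hence $\bar\lambda_j\to\lambda^*$ and $|R(\bar\lambda_j)-\alpha-j\gamma|\le\eta$. As $\eta=o(\gamma^2)$, Definition 2 gives
$$\bar S_j=S(\lambda^*)-aj\gamma+bj^2\gamma^2+o(\gamma^2).$$
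So $\bar\kappa\to b/a$ and $\bar N/N\to1$.

By monotonicity, the pilot average of $|L(\bar\lambda_0;Z_k)-V_k|$ is $|\bar R(\bar\lambda_0)-\bar R(\lambda^*)|\le3\eta$. It follows that $|\bar\tau^2-\tau^2|\le4\eta$, and so $|\bar\tau-\tau|\le2\sqrt\eta\le\gamma$. Consequently
$$\bar N\max(\tau,\gamma)\le T\le\bar N(\tau+2\gamma)+1.$$
This gives $M=O(\epsilon^{-1/2})$, $m=O(\epsilon^{9/20})$ and $m^2/\eta=O(\epsilon^{17/30})$. The fallback is therefore not used, and
$$t=\alpha-\epsilon NJ/2+o(\sqrt\epsilon).\tag{13}$$

**The variance.** Let $W=\sum_k\psi_k(V_k)-\alpha$, which has mean zero. Let
$$K(u,v)=\operatorname{Cov}(\mathbf 1\{V>u\},\mathbf 1\{V>v\})\ge0.$$
The set $\{\tau>0\}$ is the interior of the convex hull of the support of $V$. So $K$ vanishes almost everywhere outside $\{\tau>0\}^2$, and we take double integrals over this square. Integrating $\mathbb E h_s(V)^2=\iint K(u,v)h_s'(u)h_s'(v)$ over $s>0$ gives $2J=\iint K(u,v)/\max(\tau(u),\tau(v))$. Hence
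$$\mathbb E W^2=\iint\frac{K(u,v)}{\max(T(u),T(v))}\,du\,dv\le\frac{2J}{\bar N}.\tag{14}$$

**Localization.** Put $\tilde R(\lambda)=\mathbb E\tilde L(\lambda;Z)$, $\Delta=\hat R-\tilde R$ and $\xi=\epsilon^{1/15}$. Since $\sum_k\psi_k(1)^2\le m$, Lemma 2 shows that the event $A=\{\sup|\Delta|\le\xi/2\}$ fails with probability $O(m^2/\xi^4)=O(\epsilon^{19/30})=o(\sqrt\epsilon)$.

The interval $I=[\lambda_-,\lambda_+]=\{|\tilde R-\alpha|\le\xi\}$ shrinks to $\lambda^*$. By the Lipschitz condition it contains $[\lambda^*-\epsilon,\lambda^*]$, so $\tilde L(\lambda_+;Z_k)\le V_k\le\tilde L(\lambda_-;Z_k)$. On $I$ we therefore have
$$|f_k-\psi_k(V_k)|\le F_k:=f_k(\lambda_-)-f_k(\lambda_+)\le m,\qquad\sum_k\mathbb E F_k=2\xi.$$
Lemma 2 now gives
$$\mathbb E\sup_I|\Delta-W|^2=O(m\xi)=O(\epsilon^{31/60})=o(\sqrt\epsilon).\tag{15}$$

**The excess size.** We have $\hat R(\tilde\lambda)=t-\beta+U=\alpha+O(\eta)$. On $A$, it follows that $\tilde\lambda\in I$ and
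$$D=\tilde R(\tilde\lambda)-\alpha+O(\epsilon)=-\Delta(\tilde\lambda)+O(\eta).$$
The first equality, together with (6) for i.i.d. data and (13), gives $-\mathbb E D=\epsilon NJ/2+o(\sqrt\epsilon)$. The second, together with (14), (15) and $\eta^2=o(\sqrt\epsilon)$, gives $\mathbb E[D^2;A]\le2J/N+o(\sqrt\epsilon)$. On $A$ we have $G(\hat\lambda)=(b+o(1))D^2$, and $G$ is bounded. By (3) and (8),
$$\mathcal E\le a\epsilon NJ/2+2bJ/N+o(\sqrt\epsilon)=(2J+o(1))\sqrt{ab\epsilon}.\qquad∎$$

## E Proof of Theorem 4

We need two facts about weighted rules. For a probability vector $\omega$, write $\|\omega\|$ for its Euclidean norm and $\Gamma_q=\sum_k\omega_k\min(q,k\epsilon)$.

> **Lemma 3.** (i) Suppose that a sequence of weighted rules has $\mathbb E G(\hat\lambda)\to0$ at a regular $P$. Then $t\to\alpha$, $\|\omega\|\to0$, and $\mathbb E G(\hat\lambda)\ge(b\sigma^2-o(1))\|\omega\|^2$.
>
> (ii) Fix $c_1,c_2,q>0$. For small $\epsilon$, every $\omega$ satisfies $c_1\Gamma_q+c_2\|\omega\|^2\ge\frac43\sqrt{c_1c_2\epsilon}$.

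*Proof.* (i) Since $\hat\lambda\to\lambda^*$ in probability, there are intervals $I=[\lambda^*-\xi,\lambda^*+\xi]$ with $\xi\to0$ whose interiors contain $\hat\lambda$ with probability tending to one. Put
$$\hat R=\sum_k\omega_kL(\cdot;Z_k),\qquad W=\hat R(\lambda^*)-\alpha,\qquad\Omega=\sup_I|\hat R-R-W|.$$
Apply Lemma 2 to the functions $\omega_k(L(\cdot;Z_k)-V_k)$ on $I$, bounding each by its total decrease over $I$. This gives $\mathbb E\Omega^2=O(\xi\|\omega\|^2)$.

We have $\hat R>t$ to the left of $\hat\lambda$ and $\hat R\le t$ to its right. Since $R$ is continuous on $I$, this implies $|D-(t-\alpha-W)|\le\Omega$ whenever $\hat\lambda$ is interior to $I$.

Let $r^2=(t-\alpha)^2+\sigma^2\|\omega\|^2$ and $\bar W=(t-\alpha-W)/r$. Then $D/r=\bar W+o_P(1)$, $\mathbb E\bar W^2=1$, and $\mathbb E\bar W^4$ is bounded. So no subsequence of $\bar W$ tends to zero in probability. Since $D$ does, we must have $r\to0$. Finally, $G(\hat\lambda)/r^2=b\bar W^2+o_P(1)$. As $G\ge0$ and $\bar W^2$ is uniformly integrable, $\liminf\mathbb E G(\hat\lambda)/r^2\ge b$.

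(ii) Let $\theta=2\sqrt{c_2\epsilon/c_1}$, which is at most $q$ for small $\epsilon$. Use $\min(q,k\epsilon)\ge\theta-(\theta-k\epsilon)_+$ and complete the square in each $\omega_k$:
$$c_1\Gamma_q+c_2\|\omega\|^2\ge c_1\theta-\frac{c_1^2}{4c_2}\sum_{k\ge1}(\theta-k\epsilon)_+^2\ge c_1\theta-\frac{c_1^2\theta^3}{12c_2\epsilon}=\tfrac43\sqrt{c_1c_2\epsilon}.\qquad∎$$

**The bound for non-X CRC.** By (1) for i.i.d. data and by (2), $-\mathbb E D\ge\sum_k\tilde w_k\min(1,k\epsilon)$. We may assume that $\mathcal E\to0$. Then eventually $N_w>0$, and Lemma 3(i) applies with $\omega=w/N_w$. Since $w_k\le1$, we have $N_w\ge1/\|\omega\|\to\infty$. By (3) and Lemma 3,
$$\mathcal E\ge(1-o(1))\big(a\Gamma_1+b\sigma^2\|\omega\|^2\big)\ge\big(\tfrac43\sigma-o(1)\big)\sqrt{ab\epsilon}.$$

**Comparing the constants.** Let $h_0=\lim_{s\downarrow0}h_s$. Lemma 1 and monotone convergence give $\mathbb E h_0(V)^2=4\ell$ and $\mathbb E[h_0(V)(V-\alpha)]=3J$. By Cauchy–Schwarz, $3J\le2\sigma\sqrt\ell$.

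If $3J=2\sigma$, then $\ell=1$ and $h_0(V)$ is almost surely a constant multiple of $V-\alpha$. In this case $\tau$ is strictly decreasing on $[\alpha,1]$, so $h_0(v)/(v-\alpha)$ is strictly increasing on $(\alpha,1]$. Thus $V$ takes only one value above $\alpha$, which must be $1$. Likewise, its only value below $\alpha$ is $0$.

Conversely, suppose that $V\in\{0,\alpha,1\}$, and let $p=\mathbb P(V\ne\alpha)$. Then $\sigma^2=p\alpha(1-\alpha)$ and $\tau(v)^2=p\min\{\alpha(1-v),(1-\alpha)v\}$. Integration gives $3J=2\sigma$. ∎

## F Proof of Theorem 5

**The optimum.** Here $R(\lambda)=(8\alpha-\lambda)_+^2/(16\alpha)$, $S(\lambda)=2\lambda$ and $\lambda^*=4\alpha$. With $a=4$, we have $G(\lambda)=(\lambda-4\alpha)^2/(4\alpha)$ on $[0,8\alpha]$ and $G\ge4\alpha$ beyond it. So $P$ is regular with $b=1/\alpha$.

For $v\ge\alpha$, we have $\tau(v)=(4\alpha-v)_+/(4\sqrt\alpha)$, which integrates to $\frac98\alpha^{3/2}$. For $v\le\alpha$, we have $\tau(v)^2=v/2+v^2/(16\alpha)\le9v/16$, so this range contributes at most $\frac12\alpha^{3/2}$. Therefore $2J\sqrt{ab}=4J/\sqrt\alpha\in[\frac92\alpha,\frac{13}2\alpha]$, and Theorem 3 gives the first claim.

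**Weighted rules on stationary data.** Take $\epsilon$-valid weighted rules along a sequence with $\mathcal E\to0$. By (3) and Lemma 3(i), $t\to\alpha$ and $\|\omega\|\to0$. In particular, eventually $t>0$ and $\hat\lambda\le8\alpha$. With $x=\hat\lambda-4\alpha$,
$$\mathbb E x=\mathcal E/2,\qquad\mathbb E x^2=4\alpha\,\mathbb E G(\hat\lambda)\le4\alpha\mathcal E.$$
The variable $\hat p=\sum_k\omega_k\mathbf 1\{e_k>4\alpha\}$ has mean $1/2$ and variance $\|\omega\|^2/4$. The weighted empirical risk $\hat R$ is convex, so $t\ge\hat R(\hat\lambda)\ge\hat R(4\alpha)-\hat px$. Taking expectations,
$$\alpha-t\le\mathbb E[\hat px]\le\mathcal E/4+\|\omega\|\sqrt{\alpha\mathcal E}\le\mathcal E/2+\alpha\|\omega\|^2.\tag{16}$$

**What validity requires.** Fix $q\in(\alpha,1/2)$. Now let the residuals $e_k$ be independent Bernoulli variables with means $q_k=(q-k\epsilon)_+$, as Definition 1 allows. With $\bar e=\sum_k\omega_ke_k$, the rule returns $1-\hat\lambda=\min(1,t/\bar e)$. Validity gives
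$$q\,\mathbb E\min(1,t/\bar e)\le\alpha.\tag{17}$$
The variable $\bar e$ has mean $q-\Gamma_q$ and variance tending to zero. If $\Gamma_q$ had a positive limit point, the left side of (17) would have a limit point above $\alpha$. So $\Gamma_q\to0$.

Put $u=\bar e/q-1$. For $u>-1$ we have $(1+u)^{-1}\ge1-u+u^2-u^3$, and this polynomial is at most $4$ on $[-1,0]$. Once $0<t<q$, it follows that
$$q\min(1,t/\bar e)\ge t(1-u+u^2-u^3)-4t\,\mathbf 1\{\bar e<t\}.$$
We have $\mathbb E u=-\Gamma_q/q$ and
$$\mathbb E u^2\ge q^{-2}\sum_k\omega_k^2q_k(1-q_k)\ge q^{-2}(1-q)\big(q\|\omega\|^2-\|\omega\|\Gamma_q\big).$$
Hoeffding's inequality gives $\mathbb E|u|^3=O(\Gamma_q^3+\|\omega\|^3)$ and $\mathbb P(\bar e<t)=o(\|\omega\|^2)$. Thus (17) implies
$$\alpha-t\ge\big(\alpha/q-o(1)\big)\big(\Gamma_q+(1-q)\|\omega\|^2\big).$$
Combining this with (16) and Lemma 3(ii),
$$\mathcal E\ge\Big(\frac{2\alpha}q-o(1)\Big)\big(\Gamma_q+(1-2q)\|\omega\|^2\big)\ge\Big(\frac{8\alpha}{3q}-o(1)\Big)\sqrt{(1-2q)\epsilon}.$$
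Taking the lower limit and then letting $q\downarrow\alpha$ completes the proof. ∎
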